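# Conjugate gradients with integrable nonlinear Hessian approximations converge at a sharp stretched-exponential rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods often compute their steps by running linear conjugate gradients (CG) with finite differences of the gradient in place of the Hessian. The resulting operator $H$ is only radially linear. The outer iteration is known to tolerate this, because its analysis relies on the first CG step alone. We ask whether the CG iteration itself converges, and which property of a nonlinear $H$ takes over the role of symmetry.

We show that the CG residuals tend to zero, in any dimension and however far $H$ is from linear, if $H$ is *integrable*: parallel to the gradient of a positive, sufficiently smooth homogeneous potential. With $k\ge3$ bounded derivatives on the unit sphere, the worst-case residual after $j$ steps is exactly $\exp(-\Theta(j^{1-2/k}))$. With $k=2$, CG may diverge. In the plane, integrability is also necessary. The usual finite-difference Hessian generically lacks it, and one extra cost evaluation per product restores it.

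## 1 Introduction

The Riemannian trust-region method (RTR) minimizes a cost $f$ on a manifold through a sequence of models [1]. At the current iterate $x$, the model lives on the tangent space $\mathcal E$. It is built from $g=\operatorname{grad}f(x)$ and an operator $H\colon\mathcal E\to\mathcal E$ which stands for the Hessian. The step is computed by truncated conjugate gradients (tCG). Starting from $\eta^0=0$, $r_0=g$, $\delta_0=-g$, this iterates

$$
\begin{aligned}
a_j&=\frac{\|r_j\|^2}{\langle\delta_j,H[\delta_j]\rangle}, & \eta^{j+1}&=\eta^j+a_j\delta_j,\\
r_{j+1}&=r_j+a_jH[\delta_j], & \delta_{j+1}&=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\,\delta_j,
\end{aligned}\tag{1}
$$

until $\|r_j\|$ is small, nonpositive curvature is met, or $\eta^j$ leaves the trust region.

When the Hessian is unavailable, a common substitute is a finite difference of fixed length $\alpha>0$. In a Euclidean space, it reads

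$$
H^{\mathrm{FD}}[u]=\frac{\|u\|}{\alpha}\Big(\nabla f\big(x+\alpha u/\|u\|\big)-\nabla f(x)\Big).\tag{2}
$$

This operator is *radially linear*, meaning $H[au]=aH[u]$ for $a\ge0$, but it is generally not additive. Boumal [2] proved that RTR converges globally with bounded, radially linear operators, provided tCG is stopped as soon as the model fails to decrease. Outer complexity bounds followed in [3]. Both results compare the returned step to $\eta^1$, and say nothing about what (1) does afterwards.

Later iterations are usually studied by treating $H$ as a small perturbation of a matrix. This is the approach for finite-difference Newton–Krylov methods [4], inexact Krylov methods [12] and rounding errors [6, 7]. In those analyses, the admissible perturbation depends on the number of steps or on the target accuracy. To our knowledge, there is no convergence theory for (1) with a *fixed* nonlinear $H$. The theory of nonlinear CG does not supply one: in (1), $H$ is evaluated at directions rather than at iterates, and there is no line search.

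Hence the question: *for which radially linear $H$ does CG converge?* Call $H$ *integrable* if, for $u\neq0$,

$$
H[u]\text{ is a positive multiple of }\nabla F(u),\quad\text{where } F(u)>0 \text{ and } F(au)=a^2F(u)\ \ \forall a>0.
$$

We call $F$ a *potential*. It need not be convex. Symmetric positive definite matrices have quadratic potentials.

In Section 2, we show that integrability implies convergence, at a rate governed by the smoothness of $F$. Section 3 shows that this rate is exact at every order of smoothness. Section 4 gives a converse, and Section 5 applies the results to finite differences.

Throughout, arithmetic is exact and $r_j$ is the residual of (1), which is the one tCG tests. For nonlinear $H$, it generally differs from $g+H[\eta^j]$. If $r_j=0$, the iteration stops and later residuals are set to zero. A preconditioner $P$ replaces $H$ with $P^{1/2}\circ H\circ P^{1/2}$. This preserves integrability, so we take $P=\mathrm{Id}$. The letters $c,C$ denote positive constants which may change from line to line.

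## 2 Convergence with integrable, radially linear $H$'s

The first assumption is in force in all that follows. The second depends on an integer $k\ge2$.

**Assumption 1** *$\mathcal E$ is finite dimensional, $H$ is continuous and radially linear, and $\langle u,H[u]\rangle>0$ for all $u\ne0$.*

**Assumption 2** *$H$ is integrable, and away from the origin its potential has locally Lipschitz derivatives of order $k-1$.*

We start with identities which require only Assumption 1. The normalization below is familiar from Zoutendijk's analysis of the Fletcher–Reeves method [13]. Let

$$
u_{-1}=0,\qquad u_j=\frac{\delta_j}{\|r_j\|^2},\qquad T_j=\|r_j\|\,\|u_j\|,\qquad w(u)=\frac{H[u]}{\langle u,H[u]\rangle}.
$$

The field $w$ is homogeneous of degree $-1$, and $\langle u,w(u)\rangle=1$. Recurrence (1) becomes

$$
u_j=u_{j-1}-\frac{r_j}{\|r_j\|^2},\qquad r_{j+1}=r_j+w(u_j),\qquad \eta^{j+1}-\eta^j=\frac{u_j}{\langle u_j,H[u_j]\rangle}.\tag{3}
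$$

By induction, $\langle r_j,u_{j-1}\rangle=0$ and $\langle r_j,u_j\rangle=-1$. In particular, $u_j\neq0$ and $T_j\ge1$. Moreover, $\|u_j\|^2=\|u_{j-1}\|^2+\|r_j\|^{-2}$. Thus, for $j\geq1$, the angle between $u_{j-1}$ and $u_j$ is acute with sine $1/T_j$. It also follows that

$$
\|r_j\|=\|g\|\,T_j\prod_{i=1}^j\big(1-T_i^{-2}\big)^{1/2},\qquad T_{j+1}\le 1+T_j+\max_{\|u\|=1}\|w(u)\|.\tag{4}
$$

Convergence is therefore decided by the growth of $T_j$.

**Theorem 1.** *Under assumptions 1–2 with $k\ge3$, there exist $c,C>0$ such that, for all $g$ and $j$,*

$$
\|r_j\|\le C\exp\big(-c\,j^{1-2/k}\big)\,\|g\|.
$$

*Furthermore, the iterates $\eta^j$ converge.*

*Proof.* Let $\Psi(u)=\frac12\log F(u)$ and $\Lambda(r)=\log\|r\|$. Euler's identity $\langle u,\nabla F(u)\rangle=2F(u)$ gives $w=\nabla\Psi$. Define

$$
\Phi_h(u,r)=\big(u-h\nabla\Lambda(r^+),\,r^+\big),\qquad r^+=r+h\nabla\Psi(u).
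$$

By (3), $(u_{j+1},r_{j+1})=\Phi_1(u_j,r_j)$. That is, CG is the symplectic Euler method with unit step for the Hamiltonian $\Psi+\Lambda$. We use the classical modified Hamiltonian of that method [8, Ch. IX], and then observe that the effective step size is $1/T_j$.

*A modified Hamiltonian.* Write $\mathrm{ad}_ab=\{a,b\}=\langle\nabla_ua,\nabla_rb\rangle-\langle\nabla_ra,\nabla_ub\rangle$. Suppose first that $\Psi$ is smooth. For smooth $b$, the Taylor series of $b\circ\Phi_h$ in $h$ is $e^{h\,\mathrm{ad}_\Psi}e^{h\,\mathrm{ad}_\Lambda}b$. By the Baker–Campbell–Hausdorff formula, as formal series,

$$
e^{h\,\mathrm{ad}_\Psi}e^{h\,\mathrm{ad}_\Lambda}=e^{h\,\mathrm{ad}_K},\qquad K=K_0+hK_1+h^2K_2+\cdots,
$$

where $K_0=\Psi+\Lambda$ and $K_i$ is a universal linear combination of $i$-fold brackets of $\Psi$ and $\Lambda$. Set $G_h=\sum_{i<k}h^iK_i$. Since $\{K,K\}=0$, the Taylor coefficients of $G_h\circ\Phi_h-G_h$ vanish up to order $k-1$.

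Now assume only Assumption 2. For $i\ge1$, each term of $K_i$ is a product of derivatives of $\Psi$ and $\Lambda$, with $i$ differentiations in total in each of $u$ and $r$. Hence $G_h$ is still defined, and $K_i$ has locally Lipschitz derivatives of order $k-1-i$.

Let $\|u\|=\|r\|=1$. For $h$ in a fixed interval $[0,h_0]$, the curve $h\mapsto\Phi_h(u,r)$ stays in a compact subset of $(\mathcal E\setminus\{0\})^2$ and is smooth, with uniform bounds. Expand each $K_i\circ\Phi_h$ to order $k-1-i$. This writes $G_h\circ\Phi_h-G_h$ as a polynomial in $h$ of degree less than $k$, plus a uniform $O(h^k)$. The polynomial involves only derivatives of $\Psi$ at $u$ of order less than $k$. It is unchanged if $\Psi$ is replaced by its Taylor polynomial, so it vanishes by the smooth case. Thus,

$$
|G_h(\Phi_h(u,r))-G_h(u,r)|\le Ch^k\qquad\text{for }\|u\|=\|r\|=1,\ 0\le h\le h_0.\tag{5}
$$

*Scaling.* For $a,b>0$, let $S(u,r)=(au,br)$ and $h=1/(ab)$. By homogeneity, $K_0\circ S=K_0+\log(ab)$ and $K_i\circ S=h^iK_i$ for $i\ge1$. Likewise for $\Phi_1$, so that

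$$
G_1\circ S=G_h+\log(ab),\qquad \Phi_1\circ S=S\circ\Phi_h.
$$

Apply this with $a=\|u_j\|$ and $b=\|r_j\|$, so that $h=1/T_j\le1$. The first identity shows that $Q_j=\exp(kG_1(u_j,r_j))$ satisfies $cT_j^k\le Q_j\le CT_j^k$. If $T_j\ge1/h_0$, then (5) gives

$$
Q_{j+1}\le Q_j\exp(CT_j^{-k})\le Q_j+C.
$$

Otherwise, $Q_{j+1}\le C$ by (4). Since $T_0=1$, we conclude that $T_j\le C(j+1)^{1/k}$. The bound on $\|r_j\|$ now follows from (4) and $1-t\le e^{-t}$. Finally, (3) gives $\|\eta^{j+1}-\eta^j\|\le C/\|u_j\|\le C\|r_j\|$, which is summable. □

Thus, CG reaches a relative tolerance $\varepsilon$ in $O(\log^{k/(k-2)}(1/\varepsilon))$ steps. For $k=3$, a direct argument gives explicit constants, independent of the dimension. Let

$$
\mu=\min_{\|u\|=1}2F(u),\qquad \beta=\max_{u\neq0}\frac{\|\nabla F(u)\|^2}{2F(u)},
$$

and let $\nabla^2F$ have local Lipschitz constant at most $L/\|u\|$ at each $u\neq0$. If $F$ is quadratic, then $L=0$ and $\mu,\beta$ are the extreme eigenvalues of its Hessian.

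**Theorem 2.** *Under assumptions 1–2 with $k=3$,*

$$
\|r_j\|\le \bar T_j\exp\Big(-\frac{j}{2\bar T_j^2}\Big)\|g\|,\qquad\text{where }\ \bar T_j=\sqrt{\beta/\mu}\,\Big(1+(Lj/\beta)^{1/3}\Big).
$$

*Proof.* By (4), it suffices to show $T_j\le\bar T_j$. Let $y_j=\nabla F(u_j)=2F(u_j)(r_{j+1}-r_j)$. The orthogonality relations following (3) give

$$
\gamma_j:=\|r_j\|^2\langle u_{j-1},y_j\rangle=2F(u_j)\langle r_j,r_{j+1}\rangle=\|r_{j+1}\|^2\langle u_{j+1},y_j\rangle,
$$

with $\gamma_0=0$. For $j\geq1$, let $e,e'$ be the unit vectors along $u_{j-1},u_j$. Then $|\gamma_j-\gamma_{j-1}|\le T_j^2|\sigma|$, where

$$
\sigma=\langle e,\nabla F(e')\rangle-\langle e',\nabla F(e)\rangle=2\big(F(e')-F(e)\big)-\langle e'-e,\nabla F(e)+\nabla F(e')\rangle.
$$

This is twice the error of the trapezoidal rule for $\int dF$ on the segment $[e,e']$. The segment has length at most $\sqrt2/T_j$ and stays at distance at least $1/\sqrt2$ from the origin. Hence $|\sigma|\le\frac16\sqrt2L(\sqrt2/T_j)^3$, and

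$$
|\gamma_j-\gamma_{j-1}|\le\frac{2L}{3T_j}.
$$

By the definition of $\beta$ and Euler's identity, $\|y_j\|\le\beta\|u_j\|$, so $\gamma_j\le\beta T_j^2$. With $\gamma^+=\max(\gamma,0)$, convexity gives

$$
(\gamma_j^+)^{3/2}-(\gamma_{j-1}^+)^{3/2}\le\tfrac32(\gamma_j^+)^{1/2}|\gamma_j-\gamma_{j-1}|\le\sqrt\beta L.
$$

Therefore $\gamma_j^+\le\beta(Lj/\beta)^{2/3}$. Finally, let $X=\sqrt{2F(u_j)}\,\|r_j\|$. Then $\gamma_j=X^2+\langle r_j,y_j\rangle\ge X^2-\sqrt\beta X$, so that $\sqrt\mu\,T_j\le X\le\sqrt\beta+(\gamma_j^+)^{1/2}$. □

## 3 The exponent $1-2/k$ is sharp

One might expect the true rate to be linear, as it is for matrices. We now show that Theorem 1 cannot be improved. As in Halpern's construction of pathological billiard tables [9], we choose the orbit first and fit the potential to it.

**Theorem 3.** *For each $k\ge2$, there exist a unit vector $g$ and an operator $H=\nabla F$ on $\mathbb R^{2k+1}$, satisfying assumptions 1–2, such that:*

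- *if $k\ge3$, then $\|r_j\|\ge\exp(-j^{1-2/k})$ for all $j$;*
- *if $k=2$, then $\|r_j\|\to\infty$.*

*Proof.* We look for $F(u)=\frac12\|u\|^2e^{2\psi(u/\|u\|)}$, with $\psi$ a function on the unit sphere. Then $w(\ell q)=(q+\operatorname{grad}\psi(q))/\ell$ for $\|q\|=1$ and $\ell>0$.

*Prescribing the search directions.* For unit vectors $q,q'$ at an angle $\theta\in(0,\pi/2)$, let

$$
V(q,q')=\frac{\cos\theta}{\sin^2\theta}\,(q'-\cos\theta\,q).
$$

This is the tangent vector at $q$ of length $\cot\theta$ which points toward $q'$. Its derivative in $q'$ along the sphere has norm at most $1/\sin^2\theta$.

Let $q_0,q_1,\ldots$ be unit vectors, with angle $\theta_j\in(0,\pi/2)$ between $q_j$ and $q_{j+1}$. Set $\ell_0=1$, $\ell_{j+1}=\ell_j/\cos\theta_j$ and $u_j=\ell_jq_j$, and define $r_j$ by the first equation in (3). Then

$$
\ell_jr_{j+1}=-V(q_j,q_{j+1}),\qquad \ell_jr_j=V(q_j,q_{j-1})-q_j,
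$$

with the convention $V(q_0,q_{-1})=0$. Hence, these are the CG sequences for $g=-q_0$ provided

$$
\operatorname{grad}\psi(q_j)=-V(q_j,q_{j+1})-V(q_j,q_{j-1})\qquad\text{for all }j\geq0.\tag{6}
$$

*The orbit.* Let $\xi=2^{1/k}$ and $\omega=(1,\xi,\ldots,\xi^{k-1})$. In $\mathbb C^k\times\mathbb R$, consider the unit vectors

$$
q(\vartheta,z)=\Big(\frac{\cos z}{\sqrt k}e^{\mathrm i\vartheta_0},\ldots,\frac{\cos z}{\sqrt k}e^{\mathrm i\vartheta_{k-1}},\ \sin z\Big),\qquad\vartheta\in(\mathbb R/2\pi\mathbb Z)^k.
$$

For a small $\varepsilon>0$, let

$$
h_j=\varepsilon(j+1)^{-1/k},\qquad s_j=h_0+\cdots+h_{j-1},\qquad q_j=q(s_j\omega,h_j).
$$

Then $0<\theta_j\le C_kh_j$, where $C_k$ depends on $k$ only. We take $\varepsilon\le1/C_k$. All other constants below may depend on $\varepsilon$.

*The points are well separated.* We first claim that, for $s>0$,

$$
d:=\operatorname{dist}(s\omega,2\pi\mathbb Z^k)\ge c\min\big(s,(1+s)^{-1/(k-1)}\big).\tag{7}
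$$

The argument is Perron's [5, Ch. V]. Let $2\pi n$ be a nearest lattice point. If $n=0$, then $d\ge s$. Otherwise, $\nu=\sum_{l=0}^{k-1}n_l\xi^{k-1-l}$ is a nonzero algebraic integer, and $|\nu|\le C(1+s)$. Its other $k-1$ conjugates are obtained by replacing $\xi$ with $\zeta\xi$, where $\zeta^k=1$ and $\zeta\ne1$. They are $O(d)$, because $\sum_l\xi^l(\zeta\xi)^{k-1-l}=0$. The product of all $k$ conjugates is a nonzero integer, so $1\le C(1+s)d^{k-1}$. This proves (7).

Now let $i<j$. If $h_j\le h_i/2$, the last coordinates of $q_i$ and $q_j$ differ by at least $ch_i$. Otherwise, $h_i\le s_j-s_i\le Ch_j^{1-k}\le C'h_i^{1-k}$, and (7) separates the angular coordinates by at least $ch_i$. Thus, there is $c_0>0$ such that the closed balls with centers $q_j$ and radii $c_0h_j$ are pairwise disjoint.

*A smooth function which almost satisfies (6).* On the submanifold $\mathcal N=\{q(\vartheta,z):|z|<2\varepsilon\}$, define for $z\neq0$

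$$
W(q)=-V(q,q^+)-V(q,q^-),\qquad q=q(\vartheta,z),\quad q^\pm=q(\vartheta\pm z\omega,z).
$$

Both inner products $\langle q,q^\pm\rangle$ equal $\lambda(z)=1-\frac{\cos^2z}{k}\sum_l(1-\cos z\omega_l)$. Hence

$$
W(q)=-\frac{\lambda(z)}{1-\lambda(z)^2}\big(q^++q^--2\lambda(z)q\big).
$$

The vector in parentheses is obtained from $q$ by multiplying its $l$th complex coordinate by $2(\cos z\omega_l-\lambda(z))$, and its last coordinate by $2(1-\lambda(z))$. These factors are $O(z^2)$, while $1-\lambda(z)^2$ vanishes to order exactly two. So, for small $\varepsilon$, $W$ extends smoothly to all of $\mathcal N$.

The factors are also real and independent of $\vartheta$. Therefore $W$ is orthogonal to each $\partial q/\partial\vartheta_l$, and $\langle W,\partial q/\partial z\rangle$ is a function $\phi'(z)$ of $z$ alone. On a tubular neighborhood of $\mathcal N$ in the sphere, define $\psi_0(\operatorname{Exp}_qv)=\phi(z)+\langle W(q),v\rangle$ for $v$ normal to $\mathcal N$. After a cutoff, this gives a smooth function $\psi_0$ on the sphere, with $\operatorname{grad}\psi_0=W$ on the part of $\mathcal N$ where $|z|\le\varepsilon$.

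*The correction.* Since $|h_{j\pm1}-h_j|=O(h_j^{k+1})$, we have $\|q_{j\pm1}-q_j^\pm\|=O(h_j^{k+1})$, whereas $\|q_j^\pm-q_j\|\ge ch_j$. By the bound on the derivative of $V$, the tangent vectors

$$
d_j=-V(q_j,q_{j+1})-V(q_j,q_{j-1})-W(q_j)
$$

satisfy $\|d_j\|\le Ch_j^{k-1}$ for large $j$. Enlarging $C$, this holds for all $j$. Let $\chi$ be smooth, supported in the unit ball and equal to 1 near the origin. Set

$$
\psi(q)=\psi_0(q)+\sum_{j\ge0}\langle d_j,q-q_j\rangle\,\chi\Big(\frac{q-q_j}{c_0h_j}\Big).
$$

The terms have disjoint supports, and the derivatives of order $l\le k$ of the $j$th term are $O(h_j^{k-l})$. So the series converges in $C^{k-1}$, and its partial sums have uniformly bounded $k$th derivatives. Thus Assumption 2 holds. Since $\operatorname{grad}\psi(q_j)=W(q_j)+d_j$, so does (6).

*The residuals.* By (4), and because $\cos\theta\ge e^{-\theta^2}$ on $[0,1]$, we have for $j\ge1$

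$$
\|r_j\|=\frac{1}{\sin\theta_{j-1}}\prod_{i<j}\cos\theta_i\ \ge\ j^{1/k}\exp\Big(-C_k^2\varepsilon^2\sum_{i=1}^ji^{-2/k}\Big).
$$

The sum is at most $3j^{1-2/k}$ if $k\ge3$, and at most $1+\log j$ if $k=2$. Both claims follow for small $\varepsilon$. □

These operators are finite-difference Hessians. Indeed, for every $\alpha$, formula (2) at $x=0$ yields $\nabla F$ for the cost $f(v)=\langle g,v\rangle+F(v)$, whose gradient is Lipschitz.

## 4 Divergence with non-integrable $H$'s

Let $\mathcal E$ be an oriented plane, $J$ the rotation by $\pi/2$ and $e=e(\varphi)=(\cos\varphi,\sin\varphi)$. Define the *circulation* $\Gamma$ of $H$ by

$$
b(\varphi)=\frac{\langle Je,H[e]\rangle}{\langle e,H[e]\rangle},\qquad\Gamma=\int_0^{2\pi}b(\varphi)\,d\varphi.
$$

In polar coordinates, $\langle w(u),du\rangle=d\log\rho+b\,d\varphi$. Hence $H$ is integrable if and only if $\Gamma=0$.

**Theorem 4.** *In the plane, under Assumption 1, suppose $\Gamma\neq0$. Then there is a nonempty open cone of vectors $g$ for which the $\eta^j$ are unbounded and*

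$$
c(j+1)\|g\|\le\|r_j\|\le C(j+1)\|g\|\qquad\text{for all }j.
$$

*The same cone and constants serve for all operators sufficiently close to $H$, uniformly on the unit circle.*

*Proof.* Choose the orientation so that $\Gamma>0$. Write $u_j=\|u_j\|e$ with $e=e(\varphi_j)$. Then $r_j=(t_jJe-e)/\|u_j\|$, where $t_j=\langle r_j,Ju_j\rangle$. Thus $t_0=0$ and $T_j^2=1+t_j^2$. Recurrence (3) becomes

$$
t_{j+1}=t_j+b(\varphi_j),\qquad\varphi_{j+1}=\varphi_j-\arctan(1/t_{j+1}),\tag{8}
$$

and it stops if $t_{j+1}=0$. (Powell [10] used a related angle recurrence for the Fletcher–Reeves method.) On the cylinder of pairs $(\varphi,t)$, map (8) is a composition of two shears. It restricts to an area-preserving homeomorphism $M$ from $\{t>-b(\varphi)\}$ onto $\{t>0\}$.

*Orbits reach arbitrarily large $t$.* We adapt a classical argument of Birkhoff for twist maps. Let $Z$ be the closure of the set of states reached from the circle $\{t=0\}$, that circle included. Suppose $t$ is bounded above on $Z$. Let $U\subset\{t>0\}$ be the component of the complement of $Z$ which contains all large $t$.

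The set $M^{-1}(U)$ is open and connected, contains all large $t$, and contains no reached state. Hence $M^{-1}(U)\subset U$. For large $\bar t$, it follows that $M^{-1}$ maps $U\cap\{t<\bar t\}$ into $U\cap\{t<\bar t-b(\varphi)\}$. The area of the latter set is smaller by $\Gamma$, a contradiction.

*Once large, $t_j$ grows linearly.* Let $\bar b=\Gamma/2\pi$, let $\psi$ be a periodic primitive of $b-\bar b$, and set $y_j=t_je^{\psi(\varphi_j)}$. Run (8) with any continuous $\tilde b$ such that $|\tilde b-b|\le\bar b/2$. Uniformly as $t_j\to+\infty$,

$$
\psi(\varphi_{j+1})-\psi(\varphi_j)=-\frac{b(\varphi_j)-\bar b+o(1)}{t_{j+1}},
$$

and therefore

$$
y_{j+1}-y_j=e^{\psi(\varphi_j)}\big(\bar b+\tilde b(\varphi_j)-b(\varphi_j)+o(1)\big).
$$

So there is $Y>0$ such that $y_j>Y$ implies $c\le y_{j+1}-y_j\le C$.

By the first part, some orbit has $y_m>Y$ for some $m$. Its values $t_1,\ldots,t_m$ are nonzero, so this finite orbit depends continuously on $\varphi_0$ and $\tilde b$. Uniformly in a neighborhood, we obtain $cj\le|t_j|\le Cj$ for $j\ge1$. The product in (4) is then bounded below, which gives the estimate on $\|r_j\|$.

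Finally, $\|u_j\|=T_j/\|r_j\|$ is bounded. By (3), the lengths of the steps $\eta^{j+1}-\eta^j$ are bounded below. The angle between consecutive steps tends to zero, so there are arbitrarily long runs of nearly parallel steps. Hence the $\eta^j$ are unbounded. □

For smooth operators on the plane, CG thus converges for all $g$ exactly when $H$ is integrable. For *odd* operators, such as central differences, there is a characterization in every dimension. The *compression* of $H$ to a subspace is its restriction followed by orthogonal projection onto that subspace.

**Corollary 1.** *Under Assumption 1, let $H$ be smooth away from the origin, with $H[-u]=-H[u]$. Then $H$ is integrable if and only if $r_j\to0$ for every compression of $H$ and every $g$ in the corresponding subspace.*

*Proof.* Compressions of an integrable operator are integrable, so Theorem 1 gives one direction. Conversely, let $\Omega$ be the restriction of $\langle w(u),du\rangle$ to the unit sphere. We must show that $\Omega$ is exact. By Theorem 4, its integral over every great circle vanishes, which settles dimension two.

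In higher dimension, write $d\Omega=\varrho\,\mathrm{vol}$ on a great 2-sphere. The antipodal map preserves $\Omega$ and reverses $\mathrm{vol}$, so $\varrho$ is odd. By Stokes' theorem, $\varrho$ integrates to zero on every hemisphere. By a theorem of Funk, an odd continuous function on $S^2$ with this property vanishes [11]. Thus $\Omega$ is closed, and it is exact since the sphere is simply connected. □

## 5 $H^{\mathrm{FD}}$ is not integrable, but is easily made so

Let $f$ be smooth on a Euclidean space, with $\nabla^2f(x)$ positive definite. Then $H^{\mathrm{FD}}$ satisfies Assumption 1 for small $\alpha$. Set $D(v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle$, and on a given plane write

$$
D(\rho\,e(\varphi))=\rho^2p_2(\varphi)+\rho^3p_3(\varphi)+\rho^4p_4(\varphi)+O(\rho^5).
$$

**Theorem 5.** *The compression of $H^{\mathrm{FD}}$ to this plane has circulation*

$$
\Gamma=\frac{\alpha^2}{8}\int_0^{2\pi}\frac{p_2'\,(3p_3^2-4p_2p_4)}{p_2^3}\,d\varphi+O(\alpha^3).
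$$

*Fix the second and third derivatives of $f$ at $x$, with $p_2$ not constant. Then, for all fourth derivatives outside a hyperplane, $\Gamma\ne0$ for every sufficiently small $\alpha$.*

*Proof.* We have $b=\partial_\varphi D/(\rho\,\partial_\rho D)$ at $\rho=\alpha$. With $A=p_3/p_2$ and $B=p_4/p_2$, expanding the quotient gives

$$
2b=\frac{p_2'}{p_2}\Big(1-\frac\alpha2A+\alpha^2\big(\tfrac34A^2-B\big)\Big)+\Big(\alpha A+\alpha^2B-\tfrac34\alpha^2A^2\Big)'+O(\alpha^3).
$$

Derivatives integrate to zero, and $Ap_2'/p_2$ changes sign under $\varphi\mapsto\varphi+\pi$. This yields the formula. The integral is affine in $p_4$. Since $p_2'$ is the restriction of a quartic form to the circle, we may add it to $p_4$. This changes the integral by $-4\int(p_2'/p_2)^2\neq0$. □

One consequence is that the model tests which [2] adds to tCG cannot simply be deleted, even for nearly quadratic costs. Consider Algorithms 1–2 of [2] without those tests, with $P=\mathrm{Id}$, operator (2) and no cap on inner iterations. We use two of their features. First, the relative residual tolerance tends to zero with $\|g\|$. Second, if the ratio of actual to predicted change exceeds $3/4$, the step is accepted and a radius equal to its maximum $\bar\Delta$ is kept.

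**Corollary 2.** *Let $\alpha>0$, $\Delta_0=\bar\Delta\ge6\alpha$ and $0<\varepsilon<1/5$. There is a smooth $f$ on $\mathbb R^2$, with $\|\nabla^2f-\mathrm{Id}\|\le\varepsilon$ everywhere, such that from an open set of initial guesses this method ends up alternating between two non-critical points.*

*Proof.* Let $\chi$ be a smooth cutoff supported in $(\alpha/2,3\alpha/2)$ and equal to 1 near $\alpha$. In polar coordinates, set

$$
f_0=\tfrac12\rho^2+\sigma\chi(\rho)\big(\sin\varphi+(\rho-\alpha)\cos\varphi\big),
$$

with $\sigma>0$ so small that $\|\nabla^2f_0-\mathrm{Id}\|\le\varepsilon/2$. At the origin, $b=\sigma\cos\varphi/(\alpha^2+\alpha\sigma\cos\varphi)$. Pairing $\varphi$ with $\varphi+\pi$ shows that $\Gamma<0$.

Pick a small $\bar x$ in the cone of Theorem 4. Let $f(x)=f_0(x)-\chi_1(\|x\|)\langle\bar x,x\rangle$, where $\chi_1$ is smooth, equal to 0 below $2\alpha$ and to 1 above $3\alpha$. The Hessian bound holds if $\bar x$ is small enough.

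At $\bar x$, the gradient is $\bar x$, and $H^{\mathrm{FD}}$ tends to its value at the origin as $\bar x\to0$. By Theorem 4, for small $\bar x$ the residual test never succeeds, and tCG returns a step $\eta$ of length $\bar\Delta$. As $\bar x\to0$, the cost increases by $\frac12\bar\Delta^2+o(1)$. The model increases by an amount between $\frac{1-\varepsilon}2\bar\Delta^2+o(1)$ and $\frac{1+\varepsilon}2\bar\Delta^2+o(1)$. The ratio exceeds $3/4$, so the method moves to $\bar x+\eta$.

At any $x$ with $5\alpha\le\|x-\bar x\|\le\bar\Delta$, the gradient is $x-\bar x$ and $H^{\mathrm{FD}}=\mathrm{Id}$. The step is $\bar x-x$ and the ratio is $1+o(1)$. Hence this whole annulus, which contains $\bar x+\eta$, is sent to $\bar x$. □

Integrability can be restored on any manifold. Let $\hat f=f\circ\operatorname{Retr}_x$ be the pullback of the cost by the retraction, and let $D(v)=\hat f(v)-\hat f(0)-\langle g,v\rangle$. With $v=\alpha u/\|u\|$, define $F(u)=\|u\|^2D(v)/\alpha^2$ and use

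$$
H[u]=\nabla F(u)=\frac{\|u\|}{\alpha}\nabla D(v)+\frac{2D(v)-\langle v,\nabla D(v)\rangle}{\alpha^2}\,u.\tag{9}
$$

The first term is the usual finite difference of $\nabla\hat f$. The second requires one value of $\hat f$, at the point where its gradient is already computed.

The numerator of the second term is twice a trapezoidal error. If $\nabla\hat f$ is $\beta_1$-Lipschitz on the ball of radius $\alpha$, it is at most $\beta_1\alpha^2$ in absolute value. Then $\|H[u]\|\le2\beta_1\|u\|$, which is the boundedness required for global convergence in [2]. For smooth $\hat f$, the numerator is $O(\alpha^3)$, so (9) retains first-order accuracy.

**Corollary 3.** *Let $\hat f$ be smooth and let $D>0$ on the sphere of radius $\alpha$, as is the case if $\hat f$ is strictly convex on the enclosed ball. Then CG with operator (9) satisfies $\|r_j\|=O(\exp(-j^\gamma))$ for every $\gamma<1$, and $\eta^j$ has a limit $\eta$. If $\nabla^2\hat f(0)$ is positive definite, then for all small $\alpha$ this applies, and*

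$$
\|g+\nabla^2\hat f(0)\,\eta\|\le C\alpha\|g\|,
$$

*with $C$ independent of $\alpha$.*

*Proof.* The first claim is Theorem 1 with $k$ large. For the second, write $A=\nabla^2\hat f(0)$. Near the unit sphere, $F(u)-\frac12\langle u,Au\rangle$ is $O(\alpha)$ in $C^3$. So $\|H[u]-Au\|\le C\alpha\|u\|$, and the constants in Theorem 2 are uniform for small $\alpha$. By (3),

$$
\sum_i\|\eta^{i+1}-\eta^i\|\le\frac1\mu\sum_i\|r_i\|\le C\|g\|.
$$

Since $r_j=g+\sum_{i<j}H[\eta^{i+1}-\eta^i]$, we obtain $\|g+A\eta^j-r_j\|\le C\alpha\|g\|$. Let $j\to\infty$. □

## 6 Conclusion

CG does not need linearity to converge. Integrability and three bounded derivatives of the potential suffice, and the order of smoothness determines the worst-case rate exactly. Plain finite differences generically miss integrability at order $\alpha^2$. For small $\alpha$, the resulting divergence concerns long inner runs, so it is consistent with the good practical record of the method.

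Several points remain open. The potentials in Theorem 3 are not shown to be convex, and their dimension grows with $k$. We do not know whether linear convergence can fail for an infinitely smooth potential. Beyond the plane, our characterization involves all subspaces and covers odd operators only.

## References

1. Absil, P.A., Baker, C.G., Gallivan, K.A.: Trust-region methods on Riemannian manifolds. Foundations of Computational Mathematics 7(3), 303–330 (2007)
2. Boumal, N.: Riemannian trust regions with finite-difference Hessian approximations are globally convergent. In: Geometric Science of Information, GSI 2015. Springer (2015)
3. Boumal, N., Absil, P.A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA Journal of Numerical Analysis 39(1), 1–33 (2019)
4. Brown, P.N.: A local convergence theory for combined inexact-Newton/finite-difference projection methods. SIAM Journal on Numerical Analysis 24(2), 407–434 (1987)
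5. Cassels, J.W.S.: An Introduction to Diophantine Approximation. Cambridge University Press (1957)
6. Chen, T.: A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268 (2026)
7. Greenbaum, A.: Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. Linear Algebra and its Applications 113, 7–63 (1989)
8. Hairer, E., Lubich, C., Wanner, G.: Geometric Numerical Integration, 2nd edn. Springer (2006)
9. Halpern, B.: Strange billiard tables. Transactions of the American Mathematical Society 232, 297–305 (1977)
10. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Mathematical Programming 12, 241–254 (1977)
11. Rubin, B.: Inversion and characterization of the hemispherical transform. Journal d'Analyse Mathématique 77, 105–128 (1999)
12. Simoncini, V., Szyld, D.B.: Theory of inexact Krylov subspace methods and applications to scientific computing. SIAM Journal on Scientific Computing 25(2), 454–477 (2003)
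13. Zoutendijk, G.: Nonlinear programming, computational methods. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 37–86. North-Holland (1970)
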